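\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\real}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\rms}[1]{\Vert #1\Vert_{\mathrm{rms}}}
\newcommand{\vv}[1]{{#1}_{\mathrm v}}
\newcommand{\sigf}{\sigma_{\mathrm f}}
\newcommand{\Lz}{\tilde L_0}
\newcommand{\QEDB}{\hfill\ensuremath{\square}}

\title{\LARGE\textbf{A Short Convergence Proof for Gradient-Free Aggregative
Optimization via the Gain of the Tracking Filter}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \texttt{ARGFree} algorithm of Mehrnoosh et al.\ addresses aggregative
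cooperative optimization using function values only. Its main convergence
theorem bounds the expected error by a geometric transient plus a residual,
driven by a term $\varepsilon=\mathcal O(\delta n)$, where $\delta$ is the
smoothing ratio and $n$ the dimension. We give a short proof of this theorem
over its full range of parameters. The four tracking variables are outputs of
one linear filter, and the gain of that filter bounds the length of a step
directly. The error recursion then becomes triangular, and no Gaussian smoothing
estimates or eigenvalue localization are needed. The original hypotheses ask for
a cost that is both globally Lipschitz and strongly convex, which is impossible.
We therefore run the argument on a larger, nonempty class, in which the local
costs may contain a quadratic term. This takes one more induction and one more
stepsize condition, both of which disappear under the original hypotheses.
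\end{abstract}

\section{Introduction}

In aggregative cooperative optimization, a network of agents minimizes the
average of local costs, each depending on a local decision and on an aggregate
of all the decisions. For costs that can be evaluated but not differentiated,
Mehrnoosh, Speciale, Brumali, Notarstefano, and Bianchin~\cite{source} proposed
\texttt{ARGFree}. Each agent tracks the aggregate and the global cost, once at
the current point and once at a randomly perturbed point. It then moves in
proportion to the difference of its two cost estimates.

The main result of~\cite{source}, Theorem~7, bounds the expected distance from
the optimizer together with the four tracking errors. The argument given there
compares the method with a centralized gradient-free iteration and bounds the
errors of the two cost estimates separately. These errors feed back into the
step with a factor $1/\delta$, so all five quantities are coupled through a
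$5\times5$ matrix, to which Gershgorin's theorem is applied.

Our proof subtracts the two estimates before taking norms. By linearity, their
difference is itself a tracking variable, whose input is of order $\delta$. The
factor $1/\delta$ cancels, and the tracking errors no longer feed back into the
bound on the step.

\paragraph{Related work}
\textit{Aggregative and gradient-free optimization:}
The aggregative framework is due to Li, Xie, and Hong~\cite{li}. The centralized
Gaussian forward-difference method was analyzed by Nesterov and
Spokoiny~\cite{ns}. Tang, Ren, and Li~\cite{tang} study a cooperative method in
which the agents exchange difference quotients directly. The only earlier
argument that we know for the theorem is the one in~\cite[Sec.~V]{source}. We
use none of its intermediate results, in part because two of its steps fail as
written. It treats the perturbed cost estimate as independent of the current
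perturbation. Also, with $\alpha$ the stepsize, its Gershgorin test on the first
row needs $2\alpha\sqrt n/\delta<1$, while the theorem assumes
$\delta<\alpha\sqrt n$.
\textit{Tools for the analysis:}
The filter is dynamic average consensus~\cite{zhu}, whose treatment as a stable
linear system is standard~\cite{kia}. Controlling disagreement through an a
priori bound on the steps goes back at least to~\cite{no}. Geometrically
weighted gains are borrowed from~\cite{nos}, and splitting a step into gradient,
bias, and noise is the usual approach to biased stochastic gradients~\cite{as}.
The conflict between bounded gradients and strong convexity is discussed
in~\cite{nguyen}.

\paragraph{Contributions}
First, we derive~\cite[Thm.~7]{source} from one elementary lemma and three short
bounds. Second, the same argument applies when the local costs contain a
quadratic term, which makes the hypotheses satisfiable. Third, an example
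shows two limits of the estimate: it cannot hold entry by entry with
$\varepsilon$ proportional to $\delta$, and the asymptotic error need not vanish
with $\delta$.

\paragraph{Organization}
Section~\ref{sec:setting} describes the setting, Section~\ref{sec:algorithm}
states the theorem, and Section~\ref{sec:analysis} proves it. The example is in
Section~\ref{sec:example}, and Section~\ref{sec:conclusion} closes the paper.
The lemma is proved in the appendix.

\paragraph{Notation}
We write $\norm{\cdot}$ for the Euclidean norm and its induced matrix norm, and
$\rms{Y}:=(E\norm{Y}^2)^{1/2}$. On vectors, superscripts index agents and
subscripts index time. An $N\times N$ matrix acts on a stack of $N$ equal-sized
blocks through its Kronecker product with the identity. All entries of
$J\in\real^{N\times N}$ equal $1/N$, and $y^\perp:=y-Jy$. For $v\in\real^N$, we
set $v\odot u:=\col(v^1u^1,\dots,v^Nu^N)$, so that
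$\norm{v\odot u}\le\norm v\norm u$.

\section{Problem setting}
\label{sec:setting}

\subsection{Problem formulation}

Agent $i\in\{1,\dots,N\}$ chooses $x^i\in\real^{n_i}$ and can evaluate
$\phi_i:\real^{n_i}\to\real^d$ and
$\tilde f_i:\real^{n_i}\times\real^d\to\real$. With $n:=\sum_in_i\ge N$, the
goal is to minimize over $x=\col(x^1,\dots,x^N)\in\real^n$ the function
\[
f(x):=\frac1N\sum_{i=1}^N\tilde f_i(x^i,\sigf(x)),\quad
\sigf(x):=\frac1N\sum_{i=1}^N\phi_i(x^i).
\]
A subscript $\mathrm v$ stacks local functions. For instance,
$\vv{\tilde f}(x,\sigma)$ has entries $\tilde f_i(x^i,\sigma^i)$, and
$\vv\phi(x)$ has blocks $\phi_i(x^i)$.

\begin{assumption}[\textbf{\textit{Network}}]
\label{as:graph}
The agents communicate over a strongly connected digraph with a doubly
stochastic weight matrix $A$.
\QEDB\end{assumption}

\subsection{Preliminaries}

\paragraph{Network constants}
Let $\rho:=\norm{A-J}$ and $a:=\norm{A-I}\le1+\rho$. The hypotheses of the
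theorem include $\rho<1$, and we set
\begin{equation}\label{eq:K}
\kappa:=\frac a{1-\rho},\qquad K:=\frac2{1-\rho}\ge\max\{2,1+\kappa\}.
\end{equation}

\paragraph{Gaussian vectors}
Let $u\sim\mathcal N(0,I_n)$ and $\nu:=\sqrt{n+2}$. We use the moments
\begin{equation}\label{eq:moments}
\begin{gathered}
E[\norm u^2uu^\top]=\nu^2I,\qquad E\norm u^4=n\nu^2,\\
E\norm u^6=n(n+2)(n+4)\le\nu^6.
\end{gathered}
\end{equation}
In any dimension, a real $C$-Lipschitz function $\psi$ satisfies
\begin{equation}\label{eq:stein}
\norm{E[\psi(u)u]}\le C.
\end{equation}
Indeed, for a unit vector $v$, the variable $\tau=\langle u,v\rangle$ is
independent of $u-\tau v$, so
$E[\psi(u)\tau]=E[(\psi(u)-\psi(u-\tau v))\tau]\le C$.

\paragraph{Gradient steps}
If $f$ is $\mu$-strongly convex, with $L_1$-Lipschitz gradient and minimizer
$x^*$, then for $0<\gamma\le1/L_1$,
\begin{equation}\label{eq:gd}
\norm{x-\gamma\nabla f(x)-x^*}\le(1-\gamma\mu)\norm{x-x^*}.
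\end{equation}
Indeed, $F:=\frac12\norm{\cdot}^2-\gamma f$ and
$\frac{1-\gamma\mu}2\norm{\cdot}^2-F$ are both convex, which makes $\nabla F$
Lipschitz with constant $1-\gamma\mu$~\cite[Thm.~2.1.5]{nesterov}.

\section{The \texttt{ARGFree} algorithm and its convergence guarantees}
\label{sec:algorithm}

\subsection{The algorithm}

For an input sequence $r$, let $y=\T[r]$ be the output of the filter
\[
y_0=r_0,\qquad y_{k+1}=Ay_k+r_{k+1}-r_k.
\]
Fix $x_0\in\real^n$ and $\alpha,\delta>0$, and let $u_0,u_1,\dots$ be
independent $\mathcal N(0,I_n)$ vectors. Algorithm~1 of~\cite{source}, including
its initialization, reads
\begin{equation}\label{eq:alg}
\begin{aligned}
x_{k+1}&=x_k-\alpha g_k,& g_k&=\delta^{-1}(p_k-z_k)\odot u_k,\\
\sigma&=\T[\vv\phi(x)],& s&=\T[\vv\phi(x+\delta u)],\\
z&=\T[\vv{\tilde f}(x,\sigma)],& p&=\T[\vv{\tilde f}(x+\delta u,s)].
\end{aligned}
\end{equation}
We write $E_k$ for expectation conditional on $u_0,\dots,u_{k-1}$. These vectors
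determine $x_k$, $\sigma_k$, and $z_k$.

\subsection{Convergence guarantees}

The next lemma contains all that we need about the network.

\begin{lemma}[\textbf{\textit{Gain of the tracking filter}}]
\label{lem:filter}
Let Assumption~\ref{as:graph} hold, $\rho<1$, and $y=\T[r]$.
\begin{enumerate}[(i),leftmargin=*]
\item $\T$ is linear, and $y_k-r_k$ depends only on $r_0,\dots,r_{k-1}$.
\item Let $\omega$ be a scalar random variable and $\rho<\zeta\le1$. If
$\rms{\omega r_j}\le\zeta^{j-k}C$ for all $j\le k$, then
\[
\rms{\omega y_k}\le\Big(1+\frac a{\zeta-\rho}\Big)C.
\]
For $\zeta=1$, the gain is $1+\kappa$.
\item For every $k$,
\begin{align*}
\norm{y_{k+1}^\perp}&\le\rho\norm{y_k^\perp}+\norm{r_{k+1}-r_k},\\
\norm{y_{k+1}-y_k}&\le a\norm{y_k^\perp}+\norm{r_{k+1}-r_k}.\tag*{$\square$}
\end{align*}
\end{enumerate}
\end{lemma}

\begin{assumption}[\textbf{\textit{Costs}}]
\label{as:cost}
There are $\mu,L_1,L_\phi,\Lz>0$ such that:
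\begin{enumerate}[(a),leftmargin=*]
\item $f$ is $\mu$-strongly convex, with $L_1$-Lipschitz gradient and minimizer
$x^*$;
\item each $\phi_i$ is $L_\phi$-Lipschitz;
\item $\tilde f_i(x^i,\sigma)=\ell_i(x^i,\sigma)+q_i(x^i)$, where $\ell_i$ is
$\Lz$-Lipschitz and $q_i(x^i)=\frac12(x^i-x^{*i})^\top Q_i(x^i-x^{*i})$ with
$Q_i$ symmetric.\QEDB
\end{enumerate}
\end{assumption}

Set $Q:=\diag(Q_1,\dots,Q_N)$, $\Lambda:=\norm Q$, and
$\bar L:=\Lz(1+L_\phi)$. Assumption~2 of~\cite{source} is the case $Q=0$.

The reason for allowing $Q\ne0$ is as follows. The function
$Nf-\sum_iq_i=\sum_i\ell_i(x^i,\sigf(x))$ is $\bar L$-Lipschitz in each block of
$x$, because $\sigf$ is $(L_\phi/N)$-Lipschitz in each block. Hence
\begin{equation}\label{eq:grad}
\norm{N\nabla f(x)-Q(x-x^*)}\le\sqrt N\bar L.
\end{equation}
Since $\norm{\nabla f(x)}\ge\mu\norm{x-x^*}$, letting $\norm x\to\infty$ gives
\begin{equation}\label{eq:Lambda}
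\Lambda\ge N\mu.
\end{equation}
Thus no problem satisfies the original hypotheses. Our proof does not appeal to
this contradiction, and it applies to problems with $Q\ne0$, which do exist
(Section~\ref{sec:example}).

The error vector of~\cite{source} is
\[
\theta_k:=\col\big(\norm{x_k-x^*},\norm{\sigma_k^\perp},\norm{s_k^\perp},
\norm{z_k^\perp},\norm{p_k^\perp}\big).
\]
Let $|\cdot|$ be any one of the $1$-, $2$-, and $\infty$-norms on $\real^5$.

\begin{theorem}[\textbf{\textit{Error estimate for \texttt{ARGFree}}}]
\label{thm:main}
Let Assumptions~\ref{as:graph}--\ref{as:cost} hold, and suppose that
$\delta<\alpha\sqrt n$, $\rho+a\Lz<1$, and
\begin{equation}\label{eq:stepsize}
\alpha<\min\Big\{\frac1{2(n+4)L_1},\frac{1-\rho}{L_\phi W},
\frac{1-\rho-a\Lz}{\bar LW}\Big\},
\end{equation}
where $W:=\sqrt{2(n+4)}L_1+2\sqrt n/\delta$. If $Q\ne0$, suppose also that
\begin{equation}\label{eq:extra}
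144\,\alpha\Lambda^2(n+2)\le N\mu(1-\rho)^2.
\end{equation}
Then, for all $k\ge0$,
\begin{equation}\label{eq:main}
|E\theta_k|\le\eta^k|E\theta_0|+\frac{1-\eta^k}{1-\eta}\,\varepsilon,
\end{equation}
where $\eta:=\max\{1-\alpha N\mu,\ \rho+a\Lz\}\in(0,1)$ and
\[
\varepsilon:=\begin{cases}
8\delta\sqrt{n+2},&Q=0,\\
48\,\Gamma^2\bar L^{-1}\delta(n+2),&Q\ne0,
\end{cases}
\]
with $\Gamma:=\Lambda\max\{2/(N\mu),\norm{x_0-x^*}/\sqrt n\}$.
Each entry of $E\theta_k$ also satisfies~\eqref{eq:main} separately: the first
three with $\varepsilon$, and the last two with
$\varepsilon+\norm{\sigma_0^\perp}$.
\QEDB\end{theorem}

For $Q=0$, the hypotheses are those of~\cite[Thm.~7]{source}. Since
$E\norm{u_{k+1}-u_k}^2=2n$, we obtain the order claimed there,
\[
\varepsilon=\mathcal O\big(\delta E\norm{u_{k+1}-u_k}^2\big)
=\mathcal O(\delta n).
\]
For $Q=0$, the constant is absolute, with a factor $\sqrt n$ to spare. For
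$Q\ne0$, it depends only on $\bar L$ and $\Gamma$.

In~\cite{source}, the estimate is written without norms, although $\theta_k$ is
a vector and $\varepsilon$ is a scalar. The proof there bounds $\eta$ by row
sums and takes $\varepsilon$ to bound the norm of a forcing vector, which
corresponds to~\eqref{eq:main} in the $\infty$-norm. The last sentence of the
theorem covers the entrywise reading. Its additional term satisfies
$\norm{\sigma_0^\perp}\le\sqrt n\max_i\norm{\phi_i(x_0^i)}$, so it is at most
$\delta n$ once $n\ge\max_i\norm{\phi_i(x_0^i)}^2/\delta^2$. This matches the
large-$n$ claim of~\cite{source}. For fixed $n$, the term cannot be dropped
(Section~\ref{sec:example}).

\section{Convergence analysis}
\label{sec:analysis}

Sections~\ref{sec:distance}--\ref{sec:proof} are valid for every $Q$ and contain
the whole proof of~\cite[Thm.~7]{source}. Section~\ref{sec:quadratic} supplies
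two constants needed when $Q\ne0$. It is the only place
where~\eqref{eq:Lambda} and~\eqref{eq:extra} are used.

Each iterate grows at most polynomially in finitely many Gaussian vectors, so
all moments are finite. Put
\[
X_k:=\rms{x_k-x^*},\quad S_k:=\rms{x_{k+1}-x_k},\quad t:=\alpha N\mu.
\]
Since $N\le n$ and $W>2\sqrt n/\delta$, condition~\eqref{eq:stepsize} gives
$t\le\alpha NL_1<1/2$ and
\begin{equation}\label{eq:small}
\alpha K\sqrt nL_\phi<\delta,\qquad
\alpha K\sqrt n\bar L<(1-\kappa\Lz)\delta.
\end{equation}
Together with $\delta<\alpha\sqrt n$ and $K\ge2$, this implies
$L_\phi+\bar L<1$.

\subsection{Bound for the distance from the optimizer}
\label{sec:distance}

Condition on $u_0,\dots,u_{k-1}$. By Lemma~\ref{lem:filter}(i), $s_k$ and $p_k$
equal their current inputs up to additive constants, and $z_k$ is constant.
Therefore
\[
p_k^i-z_k^i=q_i(x_k^i+\delta u_k^i)+\psi_i(u_k^i),
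\]
where
$\psi_i(v)=\ell_i(x_k^i+\delta v,\phi_i(x_k^i+\delta v)+\text{const})
+\text{const}$ is $\delta\bar L$-Lipschitz. Multiply by $u_k^i/\delta$ and take
expectations. The first term gives $Q_i(x_k^i-x^{*i})$. By~\eqref{eq:stein}, the
second gives a vector of norm at most $\bar L$. With~\eqref{eq:grad}
and~\eqref{eq:small}, we get
\[
\alpha\norm{E_kg_k-N\nabla f(x_k)}\le2\alpha\sqrt N\bar L\le\delta.
\]
Hence~\eqref{eq:gd}, with $\gamma=\alpha N$, yields
\[
\norm{E_kx_{k+1}-x^*}\le(1-t)\norm{x_k-x^*}+\delta.
\]
The conditional variance of $x_{k+1}$ is at most $E_k\norm{x_{k+1}-x_k}^2$, so
\begin{equation}\label{eq:X}
X_{k+1}^2\le\big((1-t)X_k+\delta\big)^2+S_k^2.
\end{equation}

\subsection{Bound for the step}
\label{sec:step}

By linearity of the filter,
\[
s-\sigma=\T[\vv\phi(x+\delta u)-\vv\phi(x)],\quad p-z=\T[h]+\T[h'],
\]
where $h:=\vv\ell(x+\delta u,s)-\vv\ell(x,\sigma)$ and
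$h':=\vv q(x+\delta u)-\vv q(x)$.

Fix $k$ and let $\omega:=\norm{u_k}$. We have $\rms{\omega u_j}\le\nu\sqrt n$,
by~\eqref{eq:moments} for $j=k$ and by independence for $j<k$.
Lemma~\ref{lem:filter}(ii) with $\zeta=1$ and the Lipschitz bounds give, for all
$j\le k$,
\begin{align*}
\rms{\omega(s_j-\sigma_j)}&\le(1+\kappa)L_\phi\,\delta\nu\sqrt n,\\
\rms{\omega h_j}&\le\Lz\big(1+(1+\kappa)L_\phi\big)\delta\nu\sqrt n\\
&=(\bar L+\kappa\Lz L_\phi)\,\delta\nu\sqrt n.
\end{align*}
Applying the lemma once more, and then~\eqref{eq:K} and~\eqref{eq:small},
\begin{align*}
\tfrac\alpha\delta\rms{\omega\T[h]_k}
&\le\alpha K\sqrt n(\bar L+\kappa\Lz L_\phi)\nu\\
&\le\big((1-\kappa\Lz)+\kappa\Lz\big)\delta\nu=\delta\nu.
\end{align*}
Since $\norm{x_{k+1}-x_k}\le\frac\alpha\delta\omega\norm{p_k-z_k}$, we conclude
that
\begin{equation}\label{eq:S}
S_k\le\delta\nu+\tfrac\alpha\delta\rms{\omega\T[h']_k}.
\end{equation}
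No tracking error appears in~\eqref{eq:X} or~\eqref{eq:S}.

\subsection{Bound for the tracking errors}
\label{sec:tracking}

The pairs $(\sigma,z)$ and $(s,p)$ both have the form $y=\T[\vv\phi(\xi)]$,
$w=\T[\vv{\tilde f}(\xi,y)]$, with $\xi=x$ and $\xi=x+\delta u$, respectively.
Let $S\ge\delta\nu$ and $D$ be constants such that, for all $k$ and both choices
of $\xi$,
\begin{equation}\label{eq:SD}
S_k\le S,\qquad E\norm{\vv q(\xi_{k+1})-\vv q(\xi_k)}\le D.
\end{equation}
Then $\rms{\xi_{k+1}-\xi_k}\le S+\delta\sqrt{2n}\le3S$. By
Lemma~\ref{lem:filter}(iii), we have
$E\norm{y_{k+1}-y_k}\le aE\norm{y_k^\perp}+3L_\phi S$ and
\begin{subequations}\label{eq:track}
\begin{align}
E\norm{y_{k+1}^\perp}&\le\rho E\norm{y_k^\perp}+3L_\phi S,\label{eq:y}\\
E\norm{w_{k+1}^\perp}&\le\rho E\norm{w_k^\perp}+a\Lz E\norm{y_k^\perp}
+3\bar LS+D.\label{eq:w}
\end{align}
\end{subequations}

\subsection{Proof of Theorem~\ref{thm:main}}
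\label{sec:proof}

Let $\vartheta_k$ be $E\theta_k$ with its first entry replaced by $X_k$. Then
$E\theta_k\le\vartheta_k$ entrywise, with equality at $k=0$. By~\eqref{eq:X},
$X_{k+1}\le(1-t)X_k+2S$. Order the entries as $(x,\sigma,z,s,p)$. This
inequality and~\eqref{eq:track} read
\[
\vartheta_{k+1}\le\diag(1-t,P,P)\,\vartheta_k+b,\quad
P:=\begin{bmatrix}\rho&0\\a\Lz&\rho\end{bmatrix},
\]
where $|b|\le2S+6(L_\phi+\bar L)S+2D\le8S+2D$. The induced norm of $P$ is at
most $\rho+a\Lz$, so $|\vartheta_{k+1}|\le\eta|\vartheta_k|+8S+2D$. Iterating
proves~\eqref{eq:main} for any
\begin{equation}\label{eq:eps}
\varepsilon\ge8S+2D.
\end{equation}

The entries for $x$, $\sigma$, and $s$ satisfy the same scalar recursion on
their own. For the other two,~\eqref{eq:y} gives
$E\norm{y_k^\perp}\le E\norm{y_0^\perp}+3L_\phi S/(1-\rho)$, where
$E\norm{y_0^\perp}\le\norm{\sigma_0^\perp}+S$. Since $a\Lz<1-\rho$, the last
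three terms of~\eqref{eq:w} sum to at most
$\norm{\sigma_0^\perp}+4S+D\le\norm{\sigma_0^\perp}+\varepsilon$. This proves
the entrywise statement.

If $Q=0$, then $h'=0$, and~\eqref{eq:S} allows us to take $S=\delta\nu$ and
$D=0$. This gives $\varepsilon=8\delta\nu$ and proves~\cite[Thm.~7]{source}.

\subsection{Completion of the proof for $Q\ne0$}
\label{sec:quadratic}

It remains to find $S$ and $D$. Put
\[
c:=\alpha K\Lambda\nu,\quad\zeta:=1-t/4,\quad
R_k:=\max\{\zeta^kX_0,\,2\delta/t\}.
\]
Condition~\eqref{eq:extra} says that $36c^2\le t$, and~\eqref{eq:Lambda} says
that $c\ge tK\nu$. Thus $tK^2\nu^2\le1$. With $\delta\le tR_k/2$, this gives
\begin{equation}\label{eq:aux}
\zeta-\rho\ge\frac{1-\rho}2,\quad\delta\nu^2\le\frac{R_k}2,\quad
\delta\nu\le\frac{cR_k}4.
\end{equation}
We prove by induction that
\begin{equation}\label{eq:envelope}
X_k\le R_k,\qquad S_k\le3cR_k.
\end{equation}
Clearly $X_0\le R_0$. Suppose that $X_j\le R_j$ for all $j\le k$. Entry $i$ of
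$h_j'$ is
\[
\delta\langle Q_i(x_j^i-x^{*i}),u_j^i\rangle
+\tfrac{\delta^2}2(u_j^i)^\top Q_iu_j^i,
\]
and $x_j$ is independent of $(u_j,u_k)$. With $\omega=\norm{u_k}$ as before,
\eqref{eq:moments} and~\eqref{eq:aux} give
\[
\rms{\omega h_j'}\le\delta\Lambda\nu\big(X_j+\tfrac12\delta\nu^2\big)
\le\tfrac54\delta\Lambda\nu R_j.
\]
Since $R_j\le\zeta^{j-k}R_k$, Lemma~\ref{lem:filter}(ii) applies, with gain at
most $1+2\kappa\le2K$. Hence~\eqref{eq:S} yields
$S_k\le\delta\nu+\frac52cR_k\le3cR_k$. By~\eqref{eq:X} and $9c^2\le t/4$,
\[
X_{k+1}^2\le\big((1-t/2)^2+t/4\big)R_k^2\le\zeta^2R_k^2\le R_{k+1}^2,
\]
which closes the induction.

We may thus take $S=3cR_0\ge\delta\nu$. The increment of a quadratic is the
inner product of its gradient at the midpoint with the displacement. Since
$\rms{\xi_k-x^*}\le R_0+\delta\sqrt n\le2R_0$, the Cauchy--Schwarz inequality
gives~\eqref{eq:SD} with $D=2\Lambda R_0\cdot3S$. Finally,
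$\delta<\alpha\sqrt n$ gives $\Lambda R_0\le\Gamma\sqrt n$, and
then~\eqref{eq:small} gives $S\le3\Gamma\delta\nu/\bar L$. As $\Gamma\ge2$,
\[
8S+2D\le(8+12\Gamma\sqrt n)S\le48\,\Gamma^2\delta\nu^2/\bar L.
\]
So~\eqref{eq:eps} holds for the stated $\varepsilon$.\hfill$\blacksquare$

\section{Illustrative example}
\label{sec:example}

Let $N=2$, $n_1=n_2=d=1$, $A=J$, $\phi_i(v)=v/10$, and
\[
\tilde f_1(v,\sigma)=\frac{v^2}2-\frac v{200}+\frac\sigma{10},\qquad
\tilde f_2(v,\sigma)=\frac{v^2}2-\frac v{200}.
\]
Then $f(x)=\norm x^2/4$ and $x^*=0$.

\textit{(The hypotheses can be met)}
Here $\rho=0$, $a=1$, $\mu=L_1=1/2$, and $Q=I$, and we may take $L_\phi=1/10$
and $\Lz=1/8$. All hypotheses of Theorem~\ref{thm:main} hold whenever
$\alpha=\delta\le1/576$. We assume this below.

\textit{(The entrywise correction is needed)}
Start from $x_0=\col(1,-1)$, so that $z_0^\perp=0$ and $J\sigma_0=0$. As
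$\delta\to0$ with $u_0$ fixed, we have $x_1\to x_0$, $\sigma_1\to0$, and
$z_1\to z_0-\col(1/100,0)$. By Fatou's lemma,
$\liminf_{\delta\to0}E\norm{z_1^\perp}\ge\sqrt2/200$. The fourth entry alone
therefore cannot satisfy~\eqref{eq:main} with $\varepsilon$ proportional to
$\delta$.

\textit{(The asymptotic error need not vanish with $\delta$)}
The functions $\psi_i$ of Section~\ref{sec:distance} are affine, and
$E_kg_k=x_k+\col(1,-1)/200$. Thus $Ex_k\to\col(-1,1)/200$, and
\[
\liminf_{k\to\infty}E\norm{x_k-x^*}\ge\sqrt2/200
\]
however small $\delta$ is. The reason is that agent $i$ uses $u_k^i$ before its
effect on the other agent's cost has been communicated. This agrees with
Theorem~\ref{thm:main}, because $1-\eta$ and $\varepsilon$ are both proportional
to $\delta$ here.

\section{Conclusions}
\label{sec:conclusion}

The main estimate for \texttt{ARGFree} follows from the linearity and finite
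gain of its tracking filter, together with the contraction of a gradient step.
For local costs that are quadratic plus Lipschitz, where the hypotheses are
consistent, \eqref{eq:envelope} also gives linear convergence of the
root-mean-square error to the level $2\delta/(\alpha N\mu)$. We have not treated
the momentum variant of~\cite{source}, nor costs that grow quadratically in the
aggregate.

\appendices
\section{Proof of Lemma~\ref{lem:filter}}

Double stochasticity gives $AJ=JA=J$. The sequence $e:=y-r$ satisfies $e_0=0$
and $e_{k+1}=Ae_k+(A-I)r_k$. Hence $Je_k=0$, so $Ae_k=(A-J)e_k$ and
\[
y_k=r_k+\sum_{j<k}(A-J)^{k-1-j}(A-I)r_j.
\]
This proves (i). For (ii), multiply by $\omega$, apply the triangle inequality,
and use $\sum_{j<k}\rho^{k-1-j}\zeta^{j-k}\le1/(\zeta-\rho)$. Part (iii) follows
from the definition of $\T$, since $(Ay_k)^\perp=(A-J)y_k^\perp$ and
$(A-I)y_k=(A-I)y_k^\perp$.\hfill$\blacksquare$

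\end{document}
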